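# The cost of learning the poles of LTI-ss predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical cost of learning the poles of a single-output linear time-invariant (LTI) predictor from one Gaussian trajectory of length $N$. The predictor has $n$ states, $m$ input channels and spectral radius at most $\gamma$. For noise variance $\sigma^2$, the classical parameter count predicts an excess generalization loss of about $\sigma^2(nm+n)/N$. We show that if $n(1-\gamma)\to\infty$ and $N\gg n\ln N/(1-\gamma)$, the minimax excess loss is

$$(1+o(1))\,\frac{\sigma^2}{N}\left(nm+\min\Big\{n,\ \frac{\ln(N/n)}{2\ln(1/\gamma)}\Big\}\right).$$

Thus, for fixed $\gamma$, the poles are free to first order whenever $N$ is subexponential in $n$. In that range, minimising the empirical loss overfits as much as it would if the poles were known. No identifiability assumption is needed. We also show that a stability margin raises the number of states needed to fit random labels from $N/(m+1)$ to $N/m$.

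## I. Introduction

A single-output LTI predictor with $n$ states differs from an ARX predictor with $n$ lags in one respect: its poles are learned rather than fixed at the origin. In this paper we compute what this freedom costs.

**Motivation.** Eringis et al. [1] bound the generalization loss of LTI predictors in terms of their empirical loss. They observe that the learning problem is of ARMA type, and harder than the ARX problem. Their constants also deteriorate as the spectral radius approaches one. How much more does such a predictor really overfit?

The classical answer [4], [5] charges $\sigma^2/N$ per identifiable parameter. With one input, learning the poles should therefore double the excess loss. That answer is obtained by letting $N\to\infty$ at fixed order. We show that, for high-order predictors with a stability margin, it fails until $N$ is exponentially large.

**Contribution.** We identify an effective dimension $d$, the bracket in the formula above, and prove the following.

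1. A finite-sample bound relates the excess generalization loss to the excess empirical loss, with leading term determined by $d$. It holds for all predictors at once, hence for every posterior, without a divergence term.
2. When $d\sim nm$, the minimiser of the empirical loss has excess loss $(1+o_P(1))\sigma^2nm/N$, for every true system.
3. In general the minimax excess loss is $(1+o(1))\sigma^2d/N$. The margin $1-\gamma$ may tend to zero at any rate slower than $1/n$. The formula fails at faster rates.
4. For arbitrary inputs, movable stable poles add nothing, to first order, to the ability to fit random labels.

**Related work.** The closest results fall into three groups.

**Finite-sample bounds for LTI predictors.** The PAC-Bayesian bounds of [1] were improved in [2], which gives a gap of order $(\ln N)^{3/2}/\sqrt N$ for quadratic loss and sub-Gaussian noise. For the prediction error method, [3] bounds the excess loss by a constant times $\sigma^2/N$ times the number of parameters. The required sample size depends on the smallest eigenvalue of the information matrix and on an identifiability constant. Our results involve neither quantity, and they give the exact leading constant.

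**Asymptotic variance formulas.** Ljung [6] found a variance proportional to the model order rather than to the number of parameters. His result is an iterated limit for a regularised criterion. Ninness and Hjalmarsson [7] explained the role of the regularisation, and showed that at fixed order the estimated poles otherwise contribute in full. These two answers correspond to the two ends of our formula. To our knowledge the transition between them is new, as is the fact that a stability margin alone produces the smaller value.

**Ill-conditioning and analytic classes.** Sun, Li and Mo [8] show that identifying many real poles takes superpolynomially many samples. We treat arbitrary complex poles and measure the effect on prediction. Logarithmic effective dimensions are familiar from the estimation of analytic functions [9]. Our linearisation is the prefiltered equation error of Steiglitz and McBride [10], and convex sets of denominators with a controlled ratio were used in [11].

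**Paper Outline.** Section II states the problem, and Section III describes the covering behind all the upper bounds. Section IV contains the main results, Section V treats arbitrary inputs, and Section VI evaluates the formula. The proofs are in the Appendix.

## II. Problem formulation

### Notation and terminology

The variable $z$ denotes the delay. For $h(z)=\sum_{j\ge0}h_jz^j$ we write $\|h\|_2^2=\sum_j|h_j|^2$ and $\|h\|_\infty=\max_{|z|=1}|h(z)|$.

The output is $y(t)\in\mathbb R$ and the input is $u(t)\in\mathbb R^{n_u}$, with $n_u\ge1$. As in [1], a predictor reads either $w=u$ or $w=[y,u^T]^T$. We put $m=\dim w$. A predictor $f$ is a system

$$\hat x(t+1)=\hat A\hat x(t)+\hat Bw(t),\qquad \hat y_f(t|0)=\hat C\hat x(t)+\hat Dw(t),\qquad \hat x(0)=0,$$

where the $y$-entry of $\hat D$, if there is one, is zero. We identify $f$ with its transfer function $\hat D+z\hat C(I-z\hat A)^{-1}\hat B$. The prediction from the infinite past is $\hat y_f(t)=\sum_{j\ge0}f_jw(t-j)$. The generalization loss and the empirical loss are

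$$\mathcal L(f)=\mathbf E\,(y(t)-\hat y_f(t))^2,\qquad \hat{\mathcal L}_N(f)=\frac1N\sum_{t=0}^{N-1}(y(t)-\hat y_f(t|0))^2 .$$

**Class of predictors.** For $0<\gamma<1$, let $\mathcal F_{n,\gamma}$ consist of all predictors with $n$ states for which $\hat A$ has spectral radius at most $\gamma$. The norms of the matrices are unrestricted.

Let $\mathcal Q_{n,\gamma}$ be the set of real polynomials $\prod_{j=1}^n(1-a_jz)$ with $a_j\in\mathbb C$ and $|a_j|\le\gamma$. Let $\mathcal P$ be the space of real $1\times m$ polynomials of degree at most $n$ whose constant term has zero $y$-entry. Then $\dim\mathcal P=nm+n_u$. Cramer's rule and the observer canonical form give

$$\mathcal F_{n,\gamma}=\{p/q:\ p\in\mathcal P,\ q\in\mathcal Q_{n,\gamma}\}.$$

The choice $q=1$ gives the ARX predictors, or the finite impulse response (FIR) predictors if $w=u$.

**Assumption II.1 (Data generator).** The process $(y,u)$ is zero-mean, stationary and Gaussian, and

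$$y(t)=\hat y_{f_0}(t)+e(t),\qquad f_0=p_0/q_0\in\mathcal F_{n,\gamma},\qquad \|f_0\|_\infty\le b .$$

Here $e(t)\sim\mathcal N(0,\sigma^2)$ is independent of the $\sigma$-algebra $\mathcal G_t$ generated by $\{y(s)\}_{s<t}$ and $\{u(s)\}_{s\le t}$. The spectral density of $w$, normalised to equal $I$ for standard white noise, satisfies $\kappa^{-1}\sigma^2I\preceq\Phi_w\preceq\kappa\sigma^2I$.

The numbers $m$, $b>0$ and $\kappa>1$ are fixed. The letters $C,c$ denote positive constants that depend only on them.

**Remark II.1.** If $w=[y,u^T]^T$ and the data come from the Gaussian generator of [1], with nonsingular innovation covariance, then $f_0$ is the steady-state Kalman predictor. If $w=u$, the assumption describes an output-error model. The true order may be smaller than $n$.

Define the excess losses

$$\mathcal E(f)=\mathcal L(f)-\mathcal L(f_0),\qquad \hat{\mathcal E}_N(f)=\hat{\mathcal L}_N(f)-\hat{\mathcal L}_N(f_0).$$

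**Problem II.1.** Determine, including the leading constant,

$$R_N^*=\inf_{\hat f}\ \sup\ \mathbf E\,\mathcal E(\hat f).$$

The supremum is over all generators satisfying Assumption II.1. The infimum is over all algorithms that map $\{y(t),u(t)\}_{t=0}^{N-1}$ to a stable LTI predictor of any order.

## III. Covering framework

A predictor in $\mathcal F_{n,\gamma}$ can have memory of order $n/(1-\gamma)$, so truncating its impulse response leaves too many parameters. Instead, we approximate its denominator in *relative* error. Although $\mathcal Q_{n,\gamma}$ has dimension $n$, this takes only $e^{o(n)}$ points.

**Lemma III.1.** Let $0<\varepsilon\le1/2$, $n(1-\gamma)\ge\varepsilon^{-6}$ and $r=\gamma^{-(1-\varepsilon)}$. There is a finite set $\mathcal T\subset\mathcal Q_{n,\gamma}$ with $\ln|\mathcal T|\le C\varepsilon^2n$ such that the *cells*

$$\mathcal C(\tilde q)=\Big\{q\in\mathbb R[z]:\ \deg q\le n,\ q(0)=1,\ \max_{|z|\le r}|q(z)/\tilde q(z)-1|\le\varepsilon\Big\},\qquad\tilde q\in\mathcal T,$$

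cover $\mathcal Q_{n,\gamma}$. Each cell is compact, convex and contained in $\mathcal Q_{n,1/r}\subset\mathcal Q_{n,\sqrt\gamma}$.

For $f=p/q$ with $q\in\mathcal C(\tilde q)$, we have

$$f-f_0=\frac{\tilde q}{q}\,v,\qquad v\triangleq\frac{p-f_0q}{\tilde q}.\tag{1}$$

So $f-f_0$ is, up to a small relative error, a linear function $v$ of $(p,q)$. The poles enter $v$ only through $q/\tilde q$, whose Taylor coefficients decay like $r^{-j}$. About $\ln(N/n)/(2\ln r)$ of these coefficients matter at the accuracy $\sqrt{n/N}$.

## IV. Main Results

**Definition IV.1 (Constants).**

$$k=\min\Big\{n,\frac{\ln(N/n)}{2\ln(1/\gamma)}\Big\},\qquad d=nm+k,$$

$$\Lambda=\frac{(n+\ln^2N)\ln N}{1-\gamma},\qquad \varepsilon=\big(n(1-\gamma)\big)^{-1/6}+\sqrt{\Lambda/N}.$$

In asymptotic statements $N\to\infty$, while $n$, $\gamma$ and the generator may depend on $N$. We work in the regime

$$n(1-\gamma)\to\infty,\qquad \frac{n\ln N}{(1-\gamma)N}\to0.\tag{2}$$

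**Remark IV.1 (Interpretation).** The term $nm$ counts numerator coefficients, and $k$ is the effective number of poles. The second condition in (2) asks the trajectory to exceed the longest memory in the class by a logarithmic factor. Together the two conditions imply $\varepsilon\to0$. This is immediate if $n\ge\ln^2N$, and otherwise $\Lambda\le2\ln^5N$.

**Theorem IV.1 (Uniform bound).** Let Assumption II.1 hold, $\varepsilon\le c$ and $\delta\in(0,1)$. With probability at least $1-\delta-CN^{-2}$, every $f\in\mathcal F_{n,\gamma}$ satisfies

$$\big|\mathcal E(f)-\hat{\mathcal E}_N(f)\big|\le2\sigma\sqrt{\frac{d\,\mathcal E(f)}N}+C\varepsilon\Big(\mathcal E(f)+\frac{\sigma^2n}N\Big)+\frac{C\sigma^2\ln(3/\delta)}{\varepsilon N}.$$

By Jensen's inequality, the bound remains true when both excess losses are averaged over any posterior on $\mathcal F_{n,\gamma}$ with finite mean loss. The next result shows that the constant $2$ is attained.

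**Theorem IV.2 (The poles are free).** Let Assumption II.1 and (2) hold, and let $k=o(n)$. If $\hat f$ minimises $\hat{\mathcal L}_N$ over $\mathcal F_{n,\gamma}$ up to $o(\sigma^2n/N)$, then, in probability,

$$\frac{N\,\mathcal E(\hat f)}{\sigma^2nm}\to1,\qquad \frac{N\,\hat{\mathcal E}_N(\hat f)}{\sigma^2nm}\to-1 .$$

The same limits hold for the minimiser over $\{p/q_0:p\in\mathcal P\}$, which is given the true poles.

For fixed $\gamma$, the theorem covers the whole range $n\ln n\ll N\le e^{o(n)}$. In this range Akaike's count overstates the overfitting by the factor $(m+1)/m$, whatever the true system is. Both theorems are proved in Appendix B.

**Theorem IV.3 (Minimax loss).** Under (2),

$$R_N^*=(1+o(1))\,\frac{\sigma^2d}{N}.$$

The upper bound is attained by an algorithm whose output has $n$ states and spectral radius at most $\gamma^{1-\varepsilon}$.

The algorithm minimises the empirical loss in each cell and then chooses a cell on a short validation segment. A standard argument from sparse regression shows that the margin condition in (2) has the right scale.

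**Proposition IV.4.** If $n\ge2$, $n(1-\gamma)\to0$ and the second condition in (2) holds, then $NR_N^*/(\sigma^2n)\to\infty$.

These two statements are proved in Appendix C.

## V. Arbitrary inputs

For the fitting of pure noise, no assumption on the input or on the sample size is needed.

**Theorem V.1.** Let $w=u$ be any deterministic sequence, let $y(t)$ be i.i.d. $\mathcal N(0,\sigma^2)$, and let $\mu=n(1-\gamma)\ge64$. With probability at least $1-\delta$, every $f\in\mathcal F_{n,\gamma}$ satisfies

$$\hat{\mathcal L}_N(0)-\hat{\mathcal L}_N(f)\le\frac{\sigma^2}N\Big(\sqrt{nm}+C\mu^{-1/6}\sqrt n+C\sqrt{\ln(2/\delta)}\Big)^2.\tag{3}$$

For inputs outside a Lebesgue-null set, the following also hold.

(a) If $n/N\to\alpha$ and $\mu\to\infty$, then $\inf_{\mathcal F_{n,\gamma}}\hat{\mathcal L}_N\to\sigma^2(1-\alpha m)_+$ in probability. FIR predictors attain this limit.

(b) If $\hat A$ is unrestricted and $n(m+1)+m\ge N$, then almost surely some predictor with $n$ states has zero empirical loss.

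For example, take one input and $n=N/2$. An unrestricted predictor interpolates the labels. Under a margin $1-\gamma\gg1/N$, every predictor leaves asymptotically at least half of their variance unexplained. The proof is in Appendix D.

## VI. Numerical example

Let $m=1$, $n=200$ and $N=10^6$. The classical count is about $400$.

| $\gamma$ | $k$ | $d$ | Sample size $n\gamma^{-2n}$ at which $k=n$ |
|---|---|---|---|
| 0.5 | 6 | 206 | $5\cdot10^{122}$ |
| 0.9 | 40 | 240 | $4\cdot10^{20}$ |
| 0.95 | 83 | 283 | $2\cdot10^{11}$ |

These are values of the leading term, not simulations. We have not tracked the constants in the remainder, so the theorems do not certify its size at these values.

## VII. Conclusion

Under a stability margin, the $n$ poles of a high-order predictor count as $k$ parameters, and $k$ grows only logarithmically with $N$. Our results assume a single output and Gaussian noise, and those of Section IV assume a realizable generator. We have not shown that plain minimisation of the empirical loss is minimax when $k$ is comparable to $n$, nor that the algorithm of Theorem IV.3 is computationally efficient. These questions, and the case of several outputs, remain open.

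## Appendix

By scaling the data we take $\sigma=1$. Let $\mathcal H$ be the linear space of all stable predictors, of any order. For $h\in\mathcal H$ put

$$h[t]=\sum_{j=0}^th_jw(t-j),\qquad \|h\|_w^2=\mathbf E\,\hat y_h(t)^2 .$$

Under Assumption II.1 we have $\mathcal E(f)=\|f-f_0\|_w^2$ and $\kappa^{-1}\|h\|_2^2\le\|h\|_w^2\le\kappa\|h\|_2^2$.

Let $\mathcal R\subset\mathcal H$ consist of the functions $P/Q$ with $\deg P\le3n$ and $Q\in\mathcal Q_{3n,\sqrt\gamma}$. A statement holds *on $\Omega$ up to probability $\eta$* if the part of the event $\Omega$ on which it fails has probability at most $\eta$.

We use the *grid bound*, a consequence of Bernstein's inequality: the maximum modulus of a trigonometric polynomial of degree $L\ge1$ is at most twice its maximum over $CL$ equally spaced points.

### A. Covering and chaining

**Proof of Lemma III.1.** For $q\in\mathcal Q_{n,\gamma}$ let $\ell_q(\omega)=\sum_j\log(1-a_jre^{i\omega})$. Since $|a_jr|\le\gamma^\varepsilon\le1-\varepsilon(1-\gamma)$,

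$$\frac1{2\pi}\int_0^{2\pi}|\ell_q''|\,d\omega\le\sum_j\frac1{2\pi}\int_0^{2\pi}\frac{d\omega}{|1-a_jre^{i\omega}|^2}=\sum_j\frac1{1-|a_jr|^2}\le\frac n{\varepsilon(1-\gamma)} .$$

Both $\ell_q$ and $\ell_q'$ have mean zero. Hence the same bound, times a constant, holds for the norm of $\ell_q$ in the Sobolev space $W^{2,1}(0,2\pi)$.

By [12], for $0<\eta\le1$ the unit ball of this space can be covered by $\exp(C\eta^{-1/2})$ sup-norm balls of radius $\eta$. Apply this to the real and imaginary parts, and move the centres into the set $\{\ell_q\}$. We obtain $\mathcal T$ such that each $\ell_q$ is within $\varepsilon/2$ of some $\ell_{\tilde q}$, and

$$\ln|\mathcal T|\le\frac C\varepsilon\sqrt{\frac n{1-\gamma}}=\frac{Cn}{\varepsilon\sqrt{n(1-\gamma)}}\le C\varepsilon^2n .$$

Then $|q/\tilde q-1|\le e^{\varepsilon/2}-1\le\varepsilon$ on $|z|=r$, and also inside by the maximum principle. A cell is a closed ball in an $n$-dimensional affine space, for the norm $\max_{|z|\le r}|\cdot/\tilde q|$. Its members have no zeros in $|z|\le r$, so they lie in $\mathcal Q_{n,1/r}$. ∎

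**Lemma A.1.** Assume the hypotheses of Lemma III.1, and fix $f_0\in\mathcal F_{n,\gamma}$. Let $\|\cdot\|$ be a Hilbertian seminorm on $\mathcal H$ with $\|gh\|\le\|g\|_\infty\|h\|$ for all stable scalar filters $g$. Let $S(h)$ be a random linear function of $h_0,\dots,h_{N-1}$. Let $\Omega$ be an event such that

$$\mathbf E\big[1_\Omega e^{S(h)}\big]\le e^{\|h\|^2/2}\qquad(h\in\mathcal R).\tag{A.1}$$

For $x\ge0$, each of the following holds on $\Omega$ up to probability $e^{-x}$.

(i) For a given linear space $V\subset\mathcal R$, we have $|S(h)|\le(\sqrt{\dim V}+\sqrt{2x})\|h\|$ for all $h\in V$.

(ii) For all $\tilde q\in\mathcal T$, $q\in\mathcal C(\tilde q)$ and $p\in\mathcal P$, with $v$ as in (1),

$$|S(p/q-f_0)-S(v)|\le C\varepsilon\sqrt{n+x}\,\|v\| .$$

**Proof.** (i) This is the argument of [13]. By scaling in (A.1), $S$ vanishes almost surely on $\Omega$ on the null space of the seminorm in $V$. Let $\xi\in\mathbb R^D$ list the values of $S$ on an orthonormal basis of a complement. Averaging (A.1) over a Gaussian $h$ gives

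$$\mathbf E\big[1_\Omega e^{\lambda|\xi|^2/2}\big]\le(1-\lambda)^{-D/2}\qquad(0<\lambda<1).$$

The Chernoff bound for $\chi^2_D$ then gives $|\xi|^2\le D+2\sqrt{Dx}+2x$ on $\Omega$ up to probability $e^{-x}$.

(ii) By the usual volume estimate, each cell contains an $\varepsilon2^{-j}$-net of at most $(3\cdot2^j)^n$ points. Let $q_{(j)}$ be the point of this net nearest to $q$, with $q_{(0)}=\tilde q$. Put

$$h^{(j)}=(p-f_0q)\Big(\frac1{q_{(j)}}-\frac1{q_{(j-1)}}\Big)=\frac{\tilde q\,(q_{(j-1)}-q_{(j)})}{q_{(j)}q_{(j-1)}}\,v .$$

Then $\|h^{(j)}\|\le12\varepsilon2^{-j}\|v\|$. Since Taylor coefficients depend continuously on the denominator, $S(p/q-f_0)-S(v)=\sum_{j\ge1}S(h^{(j)})$.

Fix the two net points, and let $p$ range over $\mathcal P$ and $q$ over all real polynomials of degree at most $n$. The first expression for $h^{(j)}$ then spans a linear space of dimension at most $Cn$. This space lies in $\mathcal R$, with denominator $q_0q_{(j)}q_{(j-1)}$. Over all cells there are at most $e^{Cjn}$ such spaces at level $j$.

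Apply (i) to each of them, with $x+Cjn+j$ in place of $x$. The failure probabilities sum to at most $e^{-x}$. Otherwise $|S(h^{(j)})|\le C\varepsilon2^{-j}\sqrt{jn+x}\,\|v\|$ for all $j$, and summing proves (ii). ∎

### B. Gaussian data

Here Assumption II.1 holds, and $\varepsilon\le c$ is as in Definition IV.1. In particular $N\ge n\ge\varepsilon^{-6}$ is large.

The zero initial state produces the transient $\tau(t)=\hat y_{f_0}(t)-f_0[t]$. For $\Delta=f-f_0$ and a sample of length $M$,

$$\hat{\mathcal E}_M(f)=\frac1M\sum_{t<M}\Delta[t]^2-2Z(\Delta)-\frac2M\sum_{t<M}\tau(t)\Delta[t],\qquad Z(h)\triangleq\frac1M\sum_{t<M}e(t)h[t].\tag{A.2}$$

All sums over time start at $0$.

**Lemma A.2.** Let $\Lambda\le M\le N$. There is an event $\Omega_M$ of probability at least $1-CN^{-2}$ on which, for all $h\in\mathcal R$,

$$\Big|\frac1M\sum_{t<M}h[t]^2-\|h\|_w^2\Big|\le C\sqrt{\frac\Lambda M}\,\|h\|_w^2,\qquad \Big|\frac1M\sum_{t<M}\tau(t)h[t]\Big|\le C\frac{\sqrt{n\Lambda}}M\,\|h\|_w .$$

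**Proof.** *Step 1: memory.* Write $h=P/\prod_{j\le3n}(1-a_jz)$, and put

$$B(z)=\prod_{j\le3n}\frac{z-\bar a_j}{1-a_jz},\qquad \varrho=1+\frac{1-\sqrt\gamma}2 .$$

On $|z|=\varrho$, each factor of $B$ has modulus at most $(\varrho-\sqrt\gamma)/(1-\varrho\sqrt\gamma)\le3$. The function $h/B$ is analytic on $|z|\ge1$, including infinity. Its mean square on $|z|=\varrho$ is therefore at most $\|h\|_2^2$. Hence $\sum_j|h_j|^2\varrho^{2j}\le3^{6n}\|h\|_2^2$.

Let $T=\lceil24(n+\ln N)/(1-\gamma)\rceil$. Since $\ln\varrho\ge(1-\gamma)/6$,

$$\sum_{j\ge T}|h_j|^2\le N^{-8}\|h\|_2^2 .\tag{A.3}$$

Note that $T\le M$, $T\ln N\le C\Lambda$ and $(n+\ln N)T\ln N\le Cn\Lambda$.

*Step 2: crude bounds.* For an interval $I$ let $W_I(z)=\sum_{t\in I}w(t)z^t$. At a point of the unit circle, this is a Gaussian vector with second moment at most $m\kappa|I|$. By the grid bound, with probability at least $1-CN^{-2}$,

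$$\|W_I\|_\infty^2\le C|I|\ln N\qquad\text{for }I=[0,M),\ [0,T),\ [M-T,M).\tag{A.4}$$

Write $W=W_{[0,M)}$. For $t<M$, the number $h[t]$ is the $t$-th coefficient of $hW$.

*Step 3: the first inequality.* By (A.3) and (A.4), deleting the coefficients $h_j$ with $j\ge T$ changes both the empirical seminorm and $\|h\|_w$ by at most $CN^{-3}\|h\|_2$. So it suffices to treat all polynomials $h$ of degree less than $T$. For these,

$$0\le\|hW\|_2^2-\sum_{t<M}h[t]^2\le\|hW_{[M-T,M)}\|_2^2\le C\Lambda\|h\|_2^2 .$$

Moreover,

$$\frac1M\|hW\|_2^2=\frac1{2\pi}\int_0^{2\pi}h\hat\Phi h^*\,d\omega,\qquad \hat\Phi(z)=\frac1M\sum_{\substack{s,t<M\\|t-s|<T}}w(t)w(s)^Tz^{t-s}.$$

Fix $z$ on the unit circle. The real and imaginary parts of each entry of $M\hat\Phi(z)$ are quadratic forms in a Gaussian vector with covariance at most $\kappa I$. Their matrices $G$ satisfy $\|G\|\le2T$ and $\|G\|_F^2\le2TM$. By the Hanson–Wright inequality [14], such a form is within $C(\|G\|_F\sqrt x+\|G\|x)$ of its mean with probability at least $1-2e^{-x}$.

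Taking $x=4\ln N$ and using the grid bound gives $\|\hat\Phi-\mathbf E\hat\Phi\|_\infty\le C\sqrt{\Lambda/M}$, with probability at least $1-CN^{-2}$.

It remains to compute the mean. The coefficients of $hW$ with index in $[T-1,M)$ have variance $\|h\|_w^2$. There are at most $2T$ others, each of variance at most $\kappa\|h\|_2^2$. Thus $\mathbf E\|hW\|_2^2/M$ is within $C(T/M)\|h\|_2^2$ of $\|h\|_w^2$.

*Step 4: the second inequality.* The sequence $\tau$ is the image of $(w(-1),w(-2),\dots)$ under the Hankel operator of $f_0$. This operator has rank at most $n$ and norm at most $b$. So the $\chi^2$ tail bound gives $\sum_t\tau(t)^2\le C(n+\ln N)$, with probability at least $1-N^{-2}$.

By (A.3) for $f_0$ and Markov's inequality, $\sum_{T\le t<M}\tau(t)^2\le CN^{-5}$ with the same probability. Splitting the sum at $T$ and using (A.4),

$$\Big|\sum_{t<M}\tau(t)h[t]\Big|\le C\sqrt{n+\ln N}\,\|hW_{[0,T)}\|_2+CN^{-5/2}\|hW\|_2\le C\sqrt{n\Lambda}\,\|h\|_2 .\qquad∎$$

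The variable $h[t]$ is $\mathcal G_t$-measurable. The noise $e(t)$ is independent of $\mathcal G_t$ and is $\mathcal G_{t+1}$-measurable. Successive conditioning therefore gives

$$\mathbf E\exp\Big(\sum_{t<M}e(t)h[t]-\frac12\sum_{t<M}h[t]^2\Big)=1 .\tag{A.5}$$

This also holds for a random $\mathcal G_0$-measurable $h$. By Lemma A.2, condition (A.1) holds for $\|\cdot\|_w$, the event $\Omega_M$ and

$$S=\sqrt M\,\big(1+C\sqrt{\Lambda/M}\big)^{-1/2}Z .$$

**Lemma A.3.** Let $N/2\le M\le N$, $x\ge0$ and $s_x=(n+x/\varepsilon^2)/N$. On $\Omega_M$, up to probability $3e^{-x}$, the following hold for all $\tilde q\in\mathcal T$ and all $f=p/q$ with $p\in\mathcal P$, $q\in\mathcal C(\tilde q)$:

$$\big|\mathcal E(f)-\|v\|_w^2\big|\le C\varepsilon\|v\|_w^2,\tag{A.6}$$

$$\big|\hat{\mathcal E}_M(f)-\|v\|_w^2+2Z(v)\big|\le C\varepsilon(\|v\|_w^2+s_x),\tag{A.7}$$

$$|Z(v)|\le\sqrt{d/M}\,\|v\|_w+C\varepsilon(\|v\|_w^2+s_x).\tag{A.8}$$

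**Proof.** Inequality (A.6) follows from (1). For (A.7), apply Lemma A.2 to the first and third terms of (A.2), and Lemma A.1(ii) to the second.

For (A.8), put

$$K=\min\Big\{n,\Big\lceil\frac{\ln(N/n)}{2\ln r}\Big\rceil\Big\}\le\frac k{1-\varepsilon}+1 .$$

We split $v=v'+v''$. If $K=n$, take $v'=v$ and $v''=0$. Otherwise let $g$ be the Taylor polynomial of degree $K$ of $q/\tilde q$, and take

$$v'=p/\tilde q-f_0g,\qquad v''=-f_0\,(q/\tilde q-g).$$

Parseval's identity on $|z|=r$ gives $\|q/\tilde q-g\|_2\le\varepsilon r^{-K}\le\varepsilon\sqrt{n/N}$. So in both cases $\|v''\|_w\le C\varepsilon\sqrt{n/N}$.

For fixed $\tilde q$, the function $v'$ lies in a linear space of dimension at most

$$nm+n_u+K+1\le d+C\varepsilon n .$$

The function $v''$ depends linearly on $q$, so it lies in a space of dimension at most $n+1$. Both spaces lie in $\mathcal R$, with denominator $\tilde qq_0$.

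Apply Lemma A.1(i) to these $2|\mathcal T|$ spaces, with $x+\ln|\mathcal T|$ in place of $x$. Since $x+\ln|\mathcal T|\le C\varepsilon^2Ns_x$, we obtain

$$|Z(v)|\le\big(\sqrt{d/M}+C\varepsilon\sqrt{s_x}\big)\big(\|v\|_w+\|v''\|_w\big)+C\sqrt{s_x}\,\|v''\|_w .$$

This implies (A.8). ∎

**Proof of Theorem IV.1.** The cells cover $\mathcal Q_{n,\gamma}$. Combine (A.6)–(A.8) with $M=N$ and $x=\ln(3/\delta)$. ∎

**Proof of Theorem IV.2.** Take $M=N$. Let $\phi_1,\dots,\phi_D$ be a $\|\cdot\|_w$-orthonormal basis of $\mathcal P/q_0$, so that $D=nm+n_u$. Put $\xi_i=\sqrt NZ(\phi_i)$ and $X=1_{\Omega_N}|\xi|^2/D$.

We first show that $|\xi|^2/D\to1$ in probability. By orthogonality of martingale increments and Lemma A.2,

$$1-o(1)\le\mathbf E\xi_i^2=\frac1N\sum_{t<N}\mathbf E\,\phi_i[t]^2\le\kappa^2 .$$

Each $\xi_i$ is a Gaussian quadratic form, so $\mathbf E\xi_i^4\le C(\mathbf E\xi_i^2)^2$. The complement of $\Omega_N$ thus contributes $O(1/N)$ to $\mathbf E\xi_i^2$, and $\mathbf EX\ge1-o(1)$. Lemma A.1(i) gives $\mathbf E(X-1)_+\to0$. Together these give $\mathbf E|X-1|\to0$.

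The predictor $f_1=f_0+N^{-1/2}\sum_i\xi_i\phi_i$ belongs to $\mathcal P/q_0$. By (A.2) and Lemma A.2,

$$N\hat{\mathcal E}_N(f_1)=-|\xi|^2+o_P(n)=-nm+o_P(n).$$

Hence either minimiser satisfies $N\hat{\mathcal E}_N(\hat f)/(nm)\le-1+o_P(1)$.

Put $\zeta=\sqrt{N\mathcal E(\hat f)/(nm)}$. Apply Theorem IV.1 with $\ln(3/\delta)=\varepsilon^2n\to\infty$. Since $d\sim nm$, with probability tending to one,

$$\frac{N\hat{\mathcal E}_N(\hat f)}{nm}\ge(\zeta-1)^2-1-o(1)(1+\zeta^2).$$

The two bounds force $\zeta\to1$ and $N\hat{\mathcal E}_N(\hat f)/(nm)\to-1$. ∎

### C. Minimax loss

**Proof of Theorem IV.3, upper bound.** Let $N_2=\lceil\sqrt\varepsilon N\rceil$ and $N_1=N-N_2$. The algorithm has three steps.

1. For each $\tilde q\in\mathcal T$, choose measurably a minimiser $\hat f_{\tilde q}$ of $\hat{\mathcal L}_{N_1}$ over $\{p/q:p\in\mathcal P,\ q\in\mathcal C(\tilde q)\}$. Use $0$ if none exists.
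2. Restart these candidates from the zero state at time $N_1$. Select one with least empirical loss on the last $N_2$ samples.
3. Replace it by $0$ if its $\|\cdot\|_2$ norm exceeds $(1+\kappa)b$.

On $\Omega_{N_1}$ the minimisers exist, because the cells are compact and Lemma A.2 makes the loss coercive in $p$.

*The correct cell.* Work on the event of Lemma A.3 with $M=N_1$, and take a cell containing $q_0$. Let $(\hat p,\hat q)$ be its minimiser, and let $\hat v$ be given by (1). By convexity, the pair $(1-\sqrt\varepsilon)(\hat p,\hat q)+\sqrt\varepsilon(p_0,q_0)$ is feasible. It corresponds to $v=(1-\sqrt\varepsilon)\hat v$. Comparing the two empirical losses through (A.7) gives

$$(2\sqrt\varepsilon-\varepsilon)\|\hat v\|_w^2\le2\sqrt\varepsilon\,Z(\hat v)+C\varepsilon(\|\hat v\|_w^2+s_x).$$

Divide by $\sqrt\varepsilon$, and use (A.8) together with $2\sqrt{d/N_1}\,\|\hat v\|_w\le d/N_1+\|\hat v\|_w^2$. With (A.6), this gives

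$$\min_{\tilde q}\mathcal E(\hat f_{\tilde q})\le d/N+C\sqrt\varepsilon\,s_x .\tag{A.9}$$

*Validation.* By stationarity, Lemma A.2 applies to the last $N_2$ samples. Call the resulting event $\Omega'$. Its error factors satisfy

$$\sqrt{\Lambda/N_2}\le\varepsilon^{3/4},\qquad \sqrt{n\Lambda}/N_2\le\sqrt{\varepsilon n/N}.$$

Each $\Delta=\hat f_{\tilde q}-f_0$ lies in $\mathcal R$ and is $\mathcal G_{N_1}$-measurable. Apply the shifted form of (A.5) to multiples of $\Delta/\|\Delta\|_w$, then Chernoff's bound and a union bound over $\mathcal T$. On $\Omega'$, up to probability $2e^{-x}$, the noise term of every candidate is at most

$$C\sqrt{(x+\ln|\mathcal T|)/N_2}\;\|\Delta\|_w\le C\varepsilon^{3/4}\sqrt{s_x}\,\|\Delta\|_w$$

in absolute value. By (A.2), the excess validation loss of each candidate $f$ is then within $C\sqrt\varepsilon(\mathcal E(f)+s_x)$ of $\mathcal E(f)$. So the selected candidate satisfies the bound (A.9), with a larger $C$.

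*Expectation.* Step 3 never increases the loss, because a discarded candidate has $\mathcal E\ge\kappa b^2\ge\mathcal E(0)$. It also ensures that $\mathcal E(\hat f)\le C$ always. Integrate the tail bound over $x$ on $\Omega_{N_1}\cap\Omega'$, and use $\varepsilon^{-2}\le n$. This gives

$$\mathbf E\,\mathcal E(\hat f)\le\frac dN+C\sqrt\varepsilon\,\frac nN+\frac C{N^2}=(1+o(1))\frac dN .\qquad∎$$

**Proof of Theorem IV.3, lower bound.** Fix a small $\beta>0$, and put

$$K=\max\{0,\lfloor(1-\beta)k-\beta n\rfloor\},\qquad D=nm+K\ge d-2\beta n-1 .$$

We claim that

$$\gamma^{-K}\sqrt{n\ln n/N}\to0.\tag{A.10}$$

For $K=0$ this follows from (2). Otherwise put $\mu=n(1-\gamma)$. Then $\gamma^{-K}\le(N/n)^{(1-\beta)/2}e^{-\beta\mu}$, and $n/N\le\mu/n$ by (2). So the expression in (A.10) is at most $n^{-\beta/2}(\sqrt\mu\,e^{-\mu})^\beta\sqrt{\ln n}$, which tends to zero.

*The family.* Let $\theta\in\mathbb R^D$ list the coefficients of a row polynomial $p=\sum_{j=1}^np_jz^j$ and a scalar polynomial $g=\sum_{j=1}^Kg_jz^j$. With $\iota=(0,\dots,0,1)$, define

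$$f_\theta=\frac{\beta z^n\iota+p}{1-g/\beta},\qquad \|\theta\|_*=\|p\|_\infty+\max_{|z|\le1/\gamma}|g(z)| .$$

Suppose that $\|\theta\|_*\le\beta^2$. The denominator has no zeros in $|z|\le1/\gamma$, so $f_\theta\in\mathcal F_{n,\gamma}$. Also $\|f_\theta\|_\infty\le2\beta$. Differentiation gives

$$\|\partial_if_\theta-\phi_i\|_2\le C\beta .\tag{A.11}$$

Here the $\phi_i$ are orthonormal monomials: $z^j$ times a unit row vector for an entry of $p_j$, and $z^{n+j}\iota$ for $g_j$.

Let $u$ and $e$ be independent standard Gaussian white noises. Split $f_\theta$ into its $y$-part $f^y$ and its $u$-part $f^u$, with $f^y=0$ if $w=u$. Put $H=(1-f^y)^{-1}$ and $y=H(f^uu+e)$. Then $\|H^{\pm1}-1\|_\infty\le C\beta$ and $\|\Phi_w-I\|_\infty\le C\beta$. So Assumption II.1 holds for small $\beta$, with true predictor $f_\theta$, and $\mathcal E(f)\ge(1-C\beta)\|f-f_\theta\|_2^2$.

*The information.* Reveal to the learner all of $u$ and $\{e(t)\}_{t<0}$. Their law does not depend on $\theta$. Given them, the observed outputs are an affine function of $(e(t))_{0\le t<N}$. Its matrix $\mathsf H$ is the unit lower triangular Toeplitz matrix of $H$. So the log-likelihood is $-\frac12\sum_{t<N}e_\theta(t)^2$ plus a constant, where $e_\theta$ is the reconstructed noise.

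Differentiating $y=H(f^uu+e)$ at fixed data gives

$$\partial_ie_\theta=-\mathsf H^{-1}\big(H\,\partial_if_\theta\,w\big)\big|_{[0,N)} .$$

The $t$-th entry of this vector is $\mathcal G_t$-measurable. By (A.11), the $i$-th diagonal entry of the Fisher information is therefore

$$\mathbf E|\partial_ie_\theta|^2\le N\|H^{-1}\|_\infty^2\|H\partial_if_\theta\|_w^2\le(1+C\beta)N .$$

*The prior.* Let $\varphi$ be the density of $\mathcal N(0,\beta^{-2}N^{-1}I_D)$. Take the prior density $\pi\propto\chi^2\varphi$, where

$$\chi(\theta)=\min\{1,(2-2\|\theta\|_*/\beta^2)_+\}.$$

It is supported in $\|\theta\|_*\le\beta^2$. By the grid bound and (A.10),

$$\int\|\theta\|_*\,\varphi\,d\theta\le C\beta^{-1}\gamma^{-K}\sqrt{n\ln n/N}\to0,$$

so $\int\chi^2\varphi\to1$. The Lipschitz constant of $\chi$ is at most $C\beta^{-2}\gamma^{-K}\sqrt n=o(\sqrt N)$. Hence, for large $N$,

$$\int|\nabla\pi|^2/\pi=4\int|\nabla\sqrt\pi|^2\le C\beta^2ND .$$

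*Conclusion.* We use the van Trees argument [15]. Let $\ell_i$ be the derivative in $\theta_i$ of the logarithm of prior times likelihood. The likelihood score has conditional mean zero, so the last two steps give $\mathbf E\sum_i\ell_i^2\le(1+C\beta)ND$. For any algorithm with finite Bayes risk, integration by parts and (A.11) give

$$\mathbf E\sum_i\langle\hat f-f_\theta,\phi_i\rangle\,\ell_i=\mathbf E\sum_i\langle\partial_if_\theta,\phi_i\rangle\ge(1-C\beta)D .$$

By the Cauchy–Schwarz and Bessel inequalities, $\mathbf E\|\hat f-f_\theta\|_2^2\ge(1-C\beta)D/N$. Thus $\liminf NR_N^*/d\ge1-C\beta$. Now let $\beta\to0$. ∎

**Proof of Proposition IV.4.** Let $L=\lceil1/(1-\gamma)\rceil$, so that $L/n\to\infty$. Use the white-noise generators of the last proof, with

$$f_\theta(z)=\frac{\iota}{\sqrt L}\sum_{t\ge0}\gamma^tz^t\sum_{1\le j<L/2}\theta_j\sin(2\pi jt/L).$$

If $\theta$ has $n'=\lfloor n/2\rfloor$ nonzero entries, then $f_\theta\in\mathcal F_{n,\gamma}$. The sines are orthogonal over a period, and $\gamma^L\to e^{-1}$. Hence $c|\theta|\le\|f_\theta\|_2\le C|\theta|$ and $\|f_\theta\|_\infty\le C\sqrt L|\theta|$ for all $\theta$.

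By [16, Lemma 4.10], there are at least $\exp(cn\ln(L/n))$ supports of size $n'$ at mutual Hamming distance at least $n'/2$. Give the nonzero entries the value $\lambda=\sqrt{c_1\ln(L/n)/N}$, with $c_1$ small. The gains tend to zero by the second condition in (2), so Assumption II.1 holds.

Even if all of $u$ is revealed, the pairwise Kullback–Leibler divergences equal $\frac N2\|f_\theta-f_{\theta'}\|_2^2\le CNn\lambda^2$. The squared distances are at least $cn\lambda^2$. Fano's inequality gives $R_N^*\ge cn\ln(L/n)/N$. ∎

### D. Arbitrary inputs

**Proof of Theorem V.1.** Use Lemma A.1 with $\varepsilon=\mu^{-1/6}$, $f_0=0$, the sure event as $\Omega$, and

$$\|h\|^2=\sum_{t<N}h[t]^2,\qquad S(h)=\sum_{t<N}y(t)h[t].$$

Condition (A.1) holds with equality. Multiplying $h$ by $g$ acts on $(h[t])_{t<N}$ by a lower triangular Toeplitz matrix of norm at most $\|g\|_\infty$, so the seminorm is admissible.

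Let $x=\ln(2/\delta)$. Apply (ii), and apply (i) to all the spaces $\mathcal P/\tilde q$ with $x+\ln|\mathcal T|$ in place of $x$. Since $\|v\|\le(1+\varepsilon)\|f\|$, we obtain $|S(f)|\le G\|f\|$ for all $f\in\mathcal F_{n,\gamma}$, where $G$ is the bracket in (3). Hence

$$N\big(\hat{\mathcal L}_N(0)-\hat{\mathcal L}_N(f)\big)=2S(f)-\|f\|^2\le G^2 .$$

For the remaining claims, let $U=(U_1,\dots,U_m)^T$ and $Y$ be the generating polynomials of the inputs and the labels, taken modulo $z^N$.

(a) The vectors $z^jU_i$, $0\le j\le n$, have rank $\min\{N,(n+1)m\}$ when $U_i=z^{(i-1)(n+1)}$. Minors are polynomials in the data, so the same holds for almost every input. The least empirical loss of an FIR predictor is then $N^{-1}$ times a $\chi^2$ variable with $(N-(n+1)m)_+$ degrees of freedom. The matching lower bound follows from (3), $\hat{\mathcal L}_N(0)\to1$ and $\hat{\mathcal L}_N\ge0$.

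(b) Add the vectors $z^jY$, $1\le j\le n$. For the same $U_i$ and $Y=z^{m(n+1)-1}$, the enlarged family spans $\mathbb R[z]/(z^N)$. It therefore does so for almost all data. Expressing $Y$ in this family gives $qY\equiv pU\pmod{z^N}$ with $q(0)=1$ and $\deg p,\deg q\le n$. The predictor $p/q$ has zero empirical loss. ∎
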